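# How Random are a Learner's Training Mistakes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov learner of order $k$ is trained on $m$ fair coin tosses and then predicts these same tosses. Having fitted $2^k$ decisions to noise, it errs with frequency about $\beta=\frac12-\sqrt{2^k/(2\pi m)}$. We ask whether its mistakes are non-random in any other way. For the whole mistake sequence they hardly are: as $m\to\infty$ and then $k\to\infty$, its total relative entropy from independent Bernoulli$(\beta)$ bits converges to an explicit constant, about $0.248$ nats. For the subsequence of mistakes at the $0$-predictions the answer is the opposite. Its relative entropy grows exponentially in $k$, and an explicit test separates it from independent bits.

## 1. Overview

Let $X_{1-k},\dots,X_m$ be independent fair bits. Write $K=2^k$ and $\mathbb S=\{0,1\}^k$, and call $S_t=(X_{t-k+1},\dots,X_t)$ the *state*, or *window*, at time $t$. A *rule* is a map $d:\mathbb S\to\{0,1\}$, and it predicts $d(S_{t-1})$ for $X_t$. The learner studied by Ratsaby [10] chooses the majority rule $\hat d$. Thus $\hat d(u)=1$ exactly when $u$ is followed more often by $1$ than by $0$ in the data.

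Ratsaby asked how far from random this learner's mistakes on a test sequence can be, and how this depends on $k$. For a fair source the test mistakes are independent fair bits, whatever rule was learnt. Any effect of the learner's complexity is then confined to the training data, which leads to the following problem.

*Detection problem*: Let $\xi^{(m)}$ be the sequence of training mistakes,
$$\xi_t=X_t\oplus\hat d(S_{t-1}),\qquad 1\le t\le m .$$
Let $\xi^{(\nu)}$ be its subsequence at the $\nu$ times when the prediction is $0$. An observer knows $k$ and $m$, has unlimited computing power, and is shown one of these two sequences. Can the observer tell it from the tosses of a slightly biased coin?

## 2. Introduction

The sequence $\xi^{(m)}$ obeys $2^k$ constraints, since at each state at most half of the predictions are wrong. In the linear analogue such constraints are plainly visible. When an autoregression of order $p\ge1$ is fitted to white noise, the first $p$ normalized residual autocorrelations have limiting variance zero (Box and Pierce [4]). The fit can therefore be detected from the residuals with certainty.

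Earlier work on the binary learner concerns frequencies and short words. Ratsaby [10] studies the frequency of $1$s at the $0$-predictions on test data, and in [11] measures by simulation the divergence of words of length four from a Bernoulli law. The inequalities of Asarin [1] and of Durand and Vereshchagin [6] bound the bias of a selected subsequence in terms of the complexity of the selection rule. The central limit theorem for the learner's counts is classical [3], and the results of Janson, Nica and Segert [8] give the law of a single decision $\hat d(u)$ up to $O(1/m)$. We know of no earlier result on the law of the whole sequence of training mistakes beyond the counting bound in Remark 1. No result of [10] is used below.

*Problem setting*: Put $\mu=\sqrt{2/\pi}$ and $\beta=\frac12-\sqrt{K/(2\pi m)}$. Let $P$ be the law of $\xi^{(m)}$, and $Q$ the law of $m$ independent Bernoulli$(\beta)$ bits. Let $P^0$ be the law of $\xi^{(\nu)}$ given $\nu\ge1$. Let $Q^0$ be the law of a word with the same length distribution whose bits, given the length, are independent Bernoulli$(\beta)$. Relative entropy $D$ is measured in nats and is not divided by the length.

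For a finite set $A$ of positive integers put $\lambda_A=2^{-\max A}$, with $\lambda_\emptyset=1$. With $\psi(a)=\frac12(-a-\ln(1-a))$, define
$$\Delta=\sum_A\psi(\mu^2\lambda_A)=\psi\Big(\frac2\pi\Big)+\sum_{j\ge1}2^{j-1}\psi\Big(\frac{2^{1-j}}{\pi}\Big)\approx0.248 .$$

**Theorem 1.** *For each $k$ the limit $\Delta_k=\lim_{m\to\infty}D(P\|Q)$ exists, and $\Delta_k\to\Delta$ as $k\to\infty$.*

**Theorem 2.** *There is a constant $c>0$ such that, for all large $k$,*
$$\liminf_{m\to\infty}D(P^0\|Q^0)\ge2^{ck},\qquad\liminf_{m\to\infty}d_{TV}(P^0,Q^0)\ge1-2^{-ck}.$$

Some remarks on these statements follow.

1. At most $K2^K$ training sequences have the same mistakes. This count gives only $\Delta_k\le(\ln2-1/\pi)2^k$, and Theorem 1 replaces the exponential bound by a constant. In terms of entropy,
$$H(\xi^{(m)})=m\ln2-2^k/\pi-\Delta_k+o(1).$$
The term $2^k/\pi$ is due to the frequency alone.
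2. Every event $B$ satisfies $P(B)\ln(1/Q(B))\le D(P\|Q)+\ln2$. Hence any test that rarely rejects the biased coin also rarely rejects $\xi^{(m)}$, uniformly in $k$.
3. The proof identifies the non-randomness that remains. The normalized autocorrelation with lag set $A$ has limiting variance $1-\frac2\pi\lambda_A$ instead of $1$, and these statistics are asymptotically sufficient.
4. The two theorems are consistent because $\xi^{(\nu)}$ is not a function of $\xi^{(m)}$.
5. The source is fair, and $m$ tends to infinity before $k$. We do not determine how fast $m$ must grow with $k$. The value of $c$ given by our proof is very small.

## 3. Proof of Theorem 1

We pass to a Gaussian limit and bound the second moment of the likelihood ratio. We then show that the autocorrelations account for all of that moment. This last device is the small subgraph conditioning of Robinson and Wormald [12] and Janson [7].

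Throughout, $\|\cdot\|$ is the Frobenius norm, a *contraction* is a matrix of operator norm at most $1$, and $[J]=\{1,\dots,J\}$. The letter $N$ denotes a standard Gaussian vector independent of everything else. We often use the following fact, which is proved by comparing bits in time order.

**(F)** Suppose that each bit of one or two random words is fair given all bits at earlier times. Then a window equals a specified state, or a specified window at an earlier time, with probability $1/K$.

*The Gaussian limit.* The *decoder* of a rule $d$, in state $u$ and on input $e$, appends the bit $e\oplus d(u)$ and drops the oldest bit. Fair input produces fair output. For $v=(d,s)$ let $S^v_t$ be the states of this decoder when it starts at $s$ and reads $\xi\in\{0,1\}^m$. Put $\sigma_t=1-2\xi_t$ and $\eta=1-2\beta=\mu\sqrt{K/m}$. For $u\in\mathbb S$, a fixed $J$ and $A\subseteq[J]$, define
$$G^v(u)=\sqrt{K/m}\sum_t\sigma_t1\{S^v_{t-1}=u\}-\mu,\qquad C_A=\frac1{\sqrt m}\sum_{t>J}(\sigma_t-\eta)\prod_{i\in A}\sigma_{t-i}.$$

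The training sequences with mistakes $\xi$ correspond bijectively to those $v$ with $G^v(u)\ge-\mu$ for all $u$, the inequality being strict when $d(u)=1$. Also, uniformly in $\xi$ and $v$ as $m\to\infty$,
$$\ln(2^mQ(\xi))=\sum_t\ln(1+\eta\sigma_t)=\mu\sum_uG^v(u)+K\mu^2/2+o(1).$$
Hence, up to the convention at ties, $P(\xi)/Q(\xi)=(1+o(1))L$, where
$$L=\operatorname{avg}_vF(G^v),\qquad F(g)=\prod_uf(g_u),\qquad f(x)=2e^{-\mu x-\mu^2/2}1\{x>-\mu\}.$$
In particular, $P/Q$ is bounded uniformly in $m$. The function $F$ is log-concave. It is the density, relative to the standard Gaussian law, of a vector $Y$ with independent coordinates distributed as $|N_1|-\mu$. These have mean $0$ and variance $1-\mu^2$.

The *pair chain* of $(d,d')$ consists of the two decoders reading the same fair input. Call a $K\times K$ matrix $R$ an *overlap matrix* of $(d,d')$ if $R/K$ is a stationary law of this chain. Such a matrix is doubly stochastic, and so is a contraction.

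Under fair input, the states of all the decoders together with the last $J$ signs form a finite Markov chain. Condition on the closed class that it enters and apply the martingale central limit theorem. Then pass to $Q$ by Le Cam's third lemma, whose shifts cancel the centerings in $G^v$ and $C_A$. Under $Q$, therefore, $((G^v)_v,(C_A)_A)$ converges to a mixture of centered Gaussian vectors.

In each component of the mixture, every $G^v$ is standard, and so is $C=(C_A)$. The cross-covariance of $G^{(d,s)}$ and $G^{(d',s')}$ is an overlap matrix of $(d,d')$. That of $G^{(d,s)}$ and $C$ is
$$V_d(u,A)=K^{-1/2}\,\mathbb E\Big[\prod_{i\in A}(-1)^{X_{1-i}+d(S_{-i})}\,\Big|\,S_0=u\Big],$$
computed for a two-sided fair sequence $X$.

From now on $G^v$, $C$ and $L$ denote the limits. Ties have probability zero in the limit, so bounded convergence shows that $\Delta_k$ exists and equals $\mathbb E[L\ln L]$.

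For a uniformly random $d$, fixed $J$ and $k\to\infty$, we have
$$V_d^{\top}V_d\to\Lambda_J:=\operatorname{diag}(\lambda_A)_{A\subseteq[J]}\quad\text{in probability.}\tag{3.1}$$
Indeed, the $(A,A')$ entry is the correlation of the corresponding sign products in two sequences that share $S_0$ and have independent earlier bits. Their windows agree at all times $-1,\dots,-i$ with probability $2^{-i}$. By (F), windows at different times are distinct with probability $1-O(J^2/K)$. Averaging over $d$ gives $\lambda_A1\{A=A'\}+o(1)$. Changing one value of $d$ changes the entry by $O(J/K)$, so the Efron–Stein inequality bounds its variance by $O(J^2/K)$.

*Two Gaussian estimates.* For a contraction $R$ put $M(R)=\mathbb E[F(G)F(G')]$, where $G,G'$ are jointly Gaussian standard vectors with cross-covariance $R$. If $F_n$ are the suitably normalized Hermite coefficient tensors of $F$, then
$$M(R)=\sum_{n\ge0}\langle F_n,R^{\otimes n}F_n\rangle.\tag{3.2}$$

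We use Ball's form of the Brascamp–Lieb inequality [2]. If unit vectors $u_i$ in a Euclidean space $H$ and numbers $c_i>0$ satisfy $\sum c_iu_iu_i^\top=I_H$, then for nonnegative functions $g_i$,
$$\int_H\prod_ig_i(\langle z,u_i\rangle)^{c_i}\,dz\le\prod_i\Big(\int_{\mathbb R}g_i\Big)^{c_i}.$$
Its application to marginals of product measures follows [2, 9].

**Lemma 3.** *Every $K\times K$ contraction satisfies $M(R)\le2^{\min(\|R\|^2,\;0.7K)}$.*

*Proof.* Let $\Phi$ be the normal distribution function. We have $\mathbb Ef(N_1)^2=4e^{2/\pi}\Phi(-\mu)<1.61<2^{0.7}$, so Cauchy–Schwarz gives the bound $2^{0.7K}$.

For the other bound we may assume, by continuity, that $R$ is invertible with operator norm below $1$. The function $h(x)=\mathbb EF(Rx+(I-RR^\top)^{1/2}N)$ is positive, smooth and bounded. It is log-concave by Prékopa's theorem, and $M(R)=\mathbb Eh(Y)$.

Let $x_0$ maximize $h(x)e^{-|x|^2/2}$. Then $\nabla\ln h(x_0)=x_0$, so $h(x)\le h(x_0)e^{\langle x_0,x-x_0\rangle}$. Log-concavity of $\Phi$ gives $\mathbb Ee^{tY_1}=2\Phi(t)e^{-\mu t+t^2/2}\le e^{t^2/2}$. Therefore
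$$M(R)\le h(x_0)e^{-|x_0|^2/2}=(2\pi)^{K/2}\sup p,$$
where $p$ is the Lebesgue density of $R^\top Y+(I-R^\top R)^{1/2}N$.

The matrix $B=[R^\top,(I-R^\top R)^{1/2}]$ has orthonormal rows. So $p(x)$ is the integral of the product density $\prod_{i\le2K}p_i$ of $(Y,N)$ over a translate of $H=\ker B$. The projection of the $i$th basis vector on $H$ has squared length $c_i=1-|Be_i|^2>0$. Ball's inequality gives
$$p(x)\le\prod_{i\le2K}\Big(c_i^{-1/2}\int p_i^{1/c_i}\Big)^{c_i}.$$
A Gaussian factor equals $(2\pi)^{-(1-c_i)/2}$, and a half-normal factor is $2^{1-c_i}$ times that. Since $\sum_{i\le2K}(1-c_i)=K$ and $\sum_{i\le K}(1-c_i)=\|R\|^2$, the lemma follows. ∎

Let $\lambda_1\ge\lambda_2\ge\cdots$ list the numbers $\lambda_A$. Their squares sum to $3/2$. Put
$$M_*=\prod_i(1-\mu^4\lambda_i^2)^{-1/2}.$$

**Lemma 4.** *Suppose that a sequence of contractions $R$ has the following properties:*

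*(a) $\|R\|^2\to3/2$;*

*(b) for each $i$, the $i$th singular value tends to $\lambda_i$;*

*(c) the largest Euclidean norm of a row or column tends to $0$.*

*Then $\limsup M(R)\le M_*$.*

*Proof.* By (3.2) and Cauchy–Schwarz, $M(R)^2\le M((RR^\top)^{1/2})\,M((R^\top R)^{1/2})$. Both square roots inherit (a)–(c), so we may assume that $R$ is positive semidefinite.

Write $R=R_1+R_2$, where $R_1=U\Sigma U^\top$ carries the $r$ largest eigenvalues. By (3.2), $M(R_1+zR_2)$ is a power series in $z$ with nonnegative coefficients on $0\le z\le1/\|R_2\|$. Eventually $\|R_2\|\le1$, and Lemma 3 applied at the endpoint gives
$$M(R)\le M(R_1)+\|R_2\|\,2^{\|R\|^2+1}.\tag{3.3}$$

Now $M(R_1)=\mathbb Eh(N)^2$, where $h$ is the density of $\Sigma^{1/2}U^\top Y+(I-\Sigma)^{1/2}N$ relative to the standard Gaussian law on $\mathbb R^r$. By (b) and (c), the entries of $U=RU\Sigma^{-1}$ tend to zero uniformly. By Lindeberg's theorem this vector converges to the centered Gaussian law with covariance $\operatorname{diag}(1-\mu^2\lambda_i)_{i\le r}$.

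As before, $h$ is log-concave. Log-concave densities that converge in law to a continuous density converge to it uniformly [5, Proposition 2]. So the concave functions $\ln h$ converge locally uniformly to a negative definite quadratic form plus a constant, and are eventually uniformly bounded above. Bounded convergence gives
$$M(R_1)\to\prod_{i\le r}(1-\mu^4\lambda_i^2)^{-1/2}.$$
Since $\|R_2\|^2\to\sum_{i>r}\lambda_i^2$, we finish by letting $r\to\infty$ in (3.3). ∎

*The overlap of two random rules.* Let $d,d'$ be independent uniform rules, and let $\rho$ be the maximum of $\|R\|^2$ over their overlap matrices. To use Lemma 3 we need the tail of $\rho$ to decay faster than $2^{-t}$. Three ranges of $t$ require three arguments.

For a horizon $T$ and $a\in\mathbb S^2$, let $R_a$ be $K$ times the law of the pair chain after $T$ steps from $a$. Every overlap matrix is a convex combination of these:
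$$R=\sum_aK^{-1}R(a)R_a.\tag{3.4}$$

We also use a moment bound. Let $Z=\mathbb E_\omega g(\omega,d,d')$, where $g\ge0$ depends on the rules only at $q$ states determined by $\omega$. Suppose that the conditional mean of $Z$ is at most $z$, given any values of the rules on any set of at most $pq$ states. Then
$$\mathbb EZ^p\le z^p.\tag{3.5}$$
To see this, expand $Z^p$ with independent $\omega_1,\dots,\omega_p$, condition on the states and values used by the first $p-1$ factors, and iterate.

**Lemma 5.** *For some $c>0$ and all large $k$, $\mathbb P(\rho>10)\le\exp(-K^c)$. Moreover, (a)–(c) hold in probability, uniformly over the overlap matrices of $(d,d')$.*

*Proof.* Take $T=3k$ and $Z=\operatorname{avg}_a\|R_a\|^2$. A *loop* is a pair of words $x,\tilde x$, indexed by $1-k,\dots,T$, with the same window at time $0$ and the same window at time $T$. There are $4^T$ loops.

Count the pairs of inputs that lead from a common start to a common end. This shows that $Z$ is $4^T$ times the probability that two independent uniform loops $(x,\tilde x)$ and $(x',\tilde x')$ satisfy the $2T$ equations
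$$d(S_t)\oplus d'(S'_t)=x_{t+1}\oplus x'_{t+1},\qquad d(\tilde S_t)\oplus d'(\tilde S'_t)=\tilde x_{t+1}\oplus\tilde x'_{t+1}\qquad(0\le t<T).$$
Fix both rules on a set $\mathcal E$ and put $b=|\mathcal E|+2T+2$. Let $w$ be $4^T$ times the conditional probability of the equations given the loops. The conditional mean of $Z$ is then $\mathbb Ew$.

Call a loop *clean* if it has no window in $\mathcal E$ and no equal windows at different times. By (F), this fails with probability $O(b^2/K)$. Put $e=x\oplus\tilde x$ and $e'=x'\oplus\tilde x'$. For two clean loops, $w$ equals
$$w_0=\prod_{t<T:\ S_t=\tilde S_t,\ S'_t=\tilde S'_t}2\cdot1\{e_{t+1}=e'_{t+1}\}.$$

To find $\mathbb Ew_0$, consider a process of letters $(e_t,e'_t)$ that equal $00$ for $t\le0$. After $k$ consecutive letters $00$ the next letter is uniform on $\{00,11\}$, and otherwise it is uniform on all four values. Then $\mathbb Ew_0$ is $K^2$ times the probability that the last $k$ letters at time $T$ are $00$. Splitting according to the last other letter gives
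$$\mathbb Ew_0\le K^2\Big(\tfrac34\sum_{i\ge0}4^{-k}2^{-i}+2^{-T}\Big)=\tfrac32+\tfrac1K.$$

For general loops, call a window *stale* if it lies in $\mathcal E$ or repeats an earlier member of the list $S_0,\dots,S_{T-1},\tilde S_0,\dots,\tilde S_{T-1}$. Let $n_1$ and $n_2$ count the stale windows of $x$ and $\tilde x$. Put $n=n_1+n_2$, and define $n'$ likewise. Each window that is not stale brings a new fair bit into the equations, so $w\le2^{\min(n,n')}$. We claim that
$$\mathbb P(n\ge l)\le b^{O(1)}2^{-2l/3}.\tag{3.6}$$

Mark the positions covered by stale windows or by $\tilde S_T$. In $x$, at least $n_1$ positions are marked. In $\tilde x$, both ends are marked. So either all $4k$ positions are marked, or the marks form at least two intervals and number at least $2k+n_2-1$. As $n_2\le3k$, at most $2T-2n/3+1$ positions of the loop are unmarked.

A minimal subcover of the marks uses at most eight windows in each word. There are $b^{O(1)}$ ways to specify their times and what each of them copies. These data and the unmarked bits determine the loop, which proves (3.6).

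It follows that $\mathbb Ew^{4/3}\le b^{O(1)}$. By Hölder's inequality,
$$\mathbb Ew\le\tfrac32+b^{O(1)}K^{-1/4}.$$
Thus $\mathbb EZ\le\frac32+o(1)$. Also, (3.5) with $p$ a small power of $K$ gives $\mathbb P(Z>1.9)\le\exp(-K^c)$.

For any matrix $B$, (3.4) and Cauchy–Schwarz give
$$\|R-B\|^2\le\|R\|^2\operatorname{avg}_a\|R_a-B\|^2.\tag{3.7}$$
When all entries of $B$ are $1/K$, this reads $\|R\|^2-1\le\|R\|^2(Z-1)$. So $Z\le1.9$ implies $\rho\le10$, and the first assertion follows.

Next take $B=\sum_{A\subseteq[J]}V_d(\cdot,A)V_{d'}(\cdot,A)^\top$. By Parseval's identity on the input cube, $\operatorname{avg}_aR_a$ is the same sum taken over $A\subseteq[T]$. Since $d$ and $d'$ are independent,
$$\mathbb E\langle\operatorname{avg}_aR_a,B\rangle=\sum_{A\subseteq[T],\,A'\subseteq[J]}\big(\mathbb E\langle V_d(\cdot,A),V_d(\cdot,A')\rangle\big)^2\ge\mathbb E\|B\|^2.$$
Together with (3.1), this gives
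$$\mathbb E\operatorname{avg}_a\|R_a-B\|^2\le\mathbb EZ-\mathbb E\|B\|^2\le2^{-J-1}+o(1).$$
By (3.7), $\mathbb E[\max_R\|R-B\|^2;\ \rho\le10]\le5\cdot2^{-J}+o(1)$.

By (3.1), the nonzero singular values of $B$ tend to $(\lambda_A)_{A\subseteq[J]}$. Its rows and columns have norm at most $2^JK^{-1/2}$. Norms and singular values are $1$-Lipschitz in the Frobenius norm and $J$ is arbitrary, so (a)–(c) follow. ∎

**Lemma 6.** *For large $k$ and $t\ge k^6$, we have $\mathbb P(\rho\ge t)\le K^22^{-\lfloor\sqrt{tK}/k^3\rfloor}$.*

*Proof.* Keep $T=3k$, fix $d$ and $a$, and fix $d'$ on a set $\mathcal E$. The quantity $\|R_a\|^2$ is $K^2$ times the probability that two independent inputs lead to the same pair of states.

Run the first input for $3k$ steps and the second for $2k$ steps. The outputs $x',\tilde x'$ of the $d'$-decoder are independent fair words, independent of $d'$. Reveal them and the values of $d'$ that were used. This determines both inputs.

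Exactly one of the $K$ continuations of the second input makes the final $d$-states agree. For that continuation, the final $d'$-states agree exactly when $d'$ takes prescribed values at $k$ windows $w_0,\dots,w_{k-1}$. These are the windows at times $2k,\dots,3k-1$ of the word formed by $\tilde x'$ followed by the last $k$ bits of $x'$. So the conditional mean of $\|R_a\|^2$ is at most $\mathbb E2^n$, where $n$ counts the $w_i$ that lie in $\mathcal E$ or have already been looked up.

By (F), some $w_i$ equals a window at a different time with probability $O(k^2/K)$. This case contributes $O(k^2)$. Otherwise $n\le n_0+n_{\mathcal E}$, where $n_0$ is the length of the common suffix of the two $d'$-windows at time $2k$, and $n_{\mathcal E}$ counts the $w_i$ in $\mathcal E$. These two variables are independent, and $\mathbb E2^{n_0}=1+k/2$. Classifying subsets of indices by their first and last elements gives
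$$\mathbb E2^{n_{\mathcal E}}\le1+\sum_{i\le l}2^{l-i}\,\mathbb P(w_i,w_l\in\mathcal E)\le1+k^2|\mathcal E|^2/K,$$
because $w_i$ and $w_l$ together cover $k+l-i$ fair bits.

Take $p=\lfloor\sqrt{tK}/k^3\rfloor$. For $|\mathcal E|\le6kp$ the conditional mean is $O(k^5(1+p^2/K))$, which is at most $t/2$. By (3.5), $\mathbb P(\|R_a\|^2\ge t)\le2^{-p}$. Finally, $\rho\le\max_a\|R_a\|^2$ by (3.4). ∎

**Lemma 7.** *For large $k$ and $k^{-7}\le\epsilon\le0.7$, we have $\mathbb P(\rho\ge\epsilon K)\le2^{-1.04\epsilon K}$.*

*Proof.* We fix $d$ and show that every $d'$ with $\rho\ge\epsilon K$ has a short description. Put $j=\lceil\sqrt k\rceil$, $T=k+j$ and $\theta=1.05\epsilon$.

A *path* is a starting pair together with an input of length $T$. Its *trace* is the set of its $d'$-states at times $j,\dots,k$. A *bundle* consists of all paths with a given start $a$ and a given end $a'$. It has $2^jR_a(a')$ members. Paths in one bundle differ in the first $j$ output bits of the $d'$-decoder. So a bundle has at most $2^j$ paths, and their $d'$-states are distinct at each of the times $j,\dots,k$.

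Build a set $\mathcal E$, initially empty, in rounds. A round picks a bundle and $j$ of its paths. It adds their traces one after another, and each must contribute at least $k^{3/4}$ new states. Stop when $|\mathcal E|\ge\theta K$ or when no round is possible.

Record a round by its start, its end, and the first $j$ output bits of both decoders on each chosen path. This takes $4k+2j^2\le7k$ bits. Given $d$, the record determines the inputs, the traces, and the values of $d'$ on the traces. A round adds at least $k^{5/4}$ states, so the whole record has $o(\theta K)$ bits. The fraction of rules $d'$ for which $|\mathcal E|$ reaches $\theta K$ is therefore at most $2^{-(1-o(1))\theta K}\le2^{-1.04\epsilon K}$.

It remains to exclude the case that $\|R\|^2\ge\epsilon K$ for some overlap matrix $R$ while the construction stops at $|\mathcal E|=\theta_0K<\theta K$. Call a path *old* if its trace has fewer than $k^{3/4}$ states outside $\mathcal E$. In any bundle, an attempted round stalls after collecting at most $jk$ states. Every path of the bundle that is not old has one of these states in its trace. So each bundle has at most $jk^2$ paths that are not old.

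Choose a path with start law $R/K$ and fair input. Given its bundle, the path is uniform. By (3.4) and convexity,
$$\epsilon\le\sum_a\frac{R(a)}K\frac{\|R_a\|^2}K=\mathbb E\big[2^{-j}\cdot\text{size of its bundle}\big]\le\mathbb P(\text{old})+jk^22^{-j}.$$
The $d'$-word of this path is fair, including its initial window. By (F), it repeats a window with probability $O(k^2/K)$. An old path with no repeated window has
$$\alpha:=\frac1k\sum_{t=1}^k1\{S'_t\in\mathcal E\}\ge1-o(1).$$
Hence $\mathbb E\alpha^2\ge(1-o(1))\epsilon$.

On the other hand, reveal the bits in time order and write $1\{S'_t\in\mathcal E\}-\theta_0$ as a sum of $k$ martingale differences. Their $L^2$ norms $y_1,\dots,y_k$ do not depend on $t$, and $\sum y_i^2=\theta_0(1-\theta_0)$. Differences attached to different bits are orthogonal, so
$$\operatorname{Var}\alpha\le k^{-2}\sum_{i,l}(k-|i-l|)y_iy_l\le\big(\tfrac34+o(1)\big)\theta_0(1-\theta_0).$$
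The last step bounds the quadratic form by its largest row sum. Since $\theta\le0.735$, we get $\mathbb E\alpha^2\le(1+o(1))\theta(3+\theta)/4\le0.99\epsilon$, a contradiction. ∎

*Completion of the proof.* Apply Lemma 5 for $t\le k^6$, Lemma 6 for $k^6\le t\le K/k^7$, and Lemma 7 for $K/k^7\le t\le0.7K$. In the middle range $\sqrt{tK}/k^3\ge t\sqrt k$. Summing the tails gives
$$\mathbb E\big[2^{\min(\rho,\,0.7K)};\ \rho>10\big]\to0.$$
On $\{\rho\le10\}$ we have $M(R)\le2^{10}$. Lemmas 3, 4 and 5 therefore give
$$\limsup_{k\to\infty}\mathbb EL^2\le\limsup_{k\to\infty}\mathbb E\max_RM(R)\le M_*.$$

Let $\ell_J$ be the density, relative to the standard Gaussian law, of the centered Gaussian law with covariance $I-\mu^2\Lambda_J$. It is bounded and continuous. The numbers
$$M_J:=\mathbb E\ell_J(C)^2=\prod_{A\subseteq[J]}(1-\mu^4\lambda_A^2)^{-1/2}$$
increase to $M_*$. The entries of $V_d$ are at most $K^{-1/2}$ in absolute value, so (3.1) and Lindeberg's theorem give
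$$\mathbb E[L\,\ell_J(C)]=\operatorname{avg}_d\,\mathbb E\,\ell_J\big(V_d^\top Y+(I-V_d^\top V_d)^{1/2}N\big)\to M_J.$$
Consequently
$$\limsup_{k\to\infty}\mathbb E\big(L-\ell_J(C)\big)^2\le M_*-M_J,$$
and the right side tends to $0$ as $J\to\infty$.

We have $|x\ln x-y\ln y|=O(|x-y|^{1/2}(1+x+y))$ for $x,y\ge0$, and the second moments of $L$ and $\ell_J(C)$ are bounded. Hence
$$\lim_{k\to\infty}\mathbb E[L\ln L]=\lim_{J\to\infty}\mathbb E[\ell_J(C)\ln\ell_J(C)]=\sum_A\psi(\mu^2\lambda_A).$$
Theorem 1 is proved. ∎

## 4. Proof of Theorem 2

The recent bits of $\xi^{(\nu)}$ are themselves bits of the current state. As a result, the learner's constraints reduce the variances of its autocorrelations by amounts that are not square summable.

Put $J=\lfloor k/20\rfloor$. For a word with signs $\zeta_1,\dots,\zeta_\nu$ and for $A\subseteq[J]$, define
$$C^0_A=\nu^{-1/2}\sum_{l>J}\zeta_l\prod_{i\in A}\zeta_{l-i}.$$

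Fix a rule $d$ with $K_0\ge1$ zeros, and call time $t$ *selected* if $d(S_{t-1})=0$. In a two-sided fair sequence, let $\tau_1>\tau_2>\cdots$ be the selected times not exceeding $0$. Put $\zeta_A=\prod_{i\in A}(-1)^{X_{\tau_i}}$.

The bits that $d$ selects from $X_1,X_2,\dots$ are independent and fair. By the martingale central limit theorem, their statistics $(C^0_A)$ converge as $m\to\infty$ to a standard Gaussian vector. The convergence is joint with that of
$$\sqrt{K/m}\sum_t(-1)^{X_t+d(u)}1\{S_{t-1}=u\},\qquad u\in\mathbb S,$$
to a standard Gaussian vector $G$. The cross-covariance is
$$W(u,A)=K_0^{-1/2}\,1\{d(u)=0\}\,\mathbb E[\zeta_A\mid S_0=u].$$

In the limit, the event $\hat d=d$ becomes $G>0$, which has probability $2^{-K}$. Under $P^0$, therefore, the rule is asymptotically uniform over $d\not\equiv1$. Given $d$, the limit of the statistics is
$$C^0=W^\top|G|+(I-W^\top W)^{1/2}N,\tag{4.1}$$
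where $|G|$ is taken coordinatewise.

Before conditioning, $C^0_\emptyset=K_0^{-1/2}\sum_{d(u)=0}G(u)$ is orthogonal to every other $C^0_A$. So $\sum_uW(u,A)=0$ for $A\ne\emptyset$. From now on $A$ is nonempty, and (4.1) gives
$$\mathbb E(C^0_A)^2=1-\mu^2|W(\cdot,A)|^2\le1-\mu^2g_A(d),\tag{4.2}$$
where
$$g_A(d)=\mathbb E\big[1\{d(S_0)=0\}\,\mathbb E[\zeta_A\mid S_0]^2\big].$$
We set $g_A=0$ for the rule $d\equiv1$. Under $Q^0$ the bias is $O(m^{-1/2})$ and $\nu\to\infty$ in probability, so the $C^0_A$ with $A\ne\emptyset$ converge to independent standard Gaussians.

Consider two independent patterns, each of which selects every time independently with probability $\frac12$. Let $q_A$ be the probability that their $i$th selected times agree for all $i\in A$. Two independent gaps are equal with probability $1/3$, so $q_A\ge3^{-J}$.

**Lemma 8.** *For large $k$, all but a fraction $K^{-1/3}$ of the rules satisfy $g_A(d)\ge q_A/8$ for every nonempty $A\subseteq[J]$.*

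*Proof.* Write $g_A(d)=\mathbb E[1\{d(S_0)=0\}\zeta_A\tilde\zeta_A]$, using two sequences that share $S_0$ and have independent earlier bits. Define $g'_A(d)$ by inserting the indicator that both sequences have at least $J$ selected times in $(-k,0]$.

Let $d$ be uniform. By (F), up to an event of probability $O(k^2/K)$, we may replace $d$ by an independent uniform rule at each of the times $-k,\dots,0$. Whether $S_{-i}=\tilde S_{-i}$ depends only on the bits preceding $S_0$. After the replacement, the two selection patterns are therefore jointly independent of $S_0$, and each is fair. Averaging over $S_0$ turns $\zeta_A\tilde\zeta_A$ into $1\{\tau_i=\tilde\tau_i\text{ for all }i\in A\}$.

With probability $1/4$ we have both $d(S_0)=0$ and $X_{-k}\ne\tilde X_{-k}$. In that case the two patterns are independent. By Hoeffding's inequality, a pattern has fewer than $J$ selected times with probability at most $K^{-1/2}$. Hence
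$$\mathbb Eg'_A\ge q_A/4-O(K^{-1/2}),\qquad\mathbb E|g_A-g'_A|=O(K^{-1/2}).$$

Changing one value of $d$ changes $g'_A$ by $O(k/K)$, so $\operatorname{Var}g'_A=O(k^2/K)$. Markov's inequality and a union bound over $A$ leave an exceptional fraction $O(k6^JK^{-1/2})$, which is at most $K^{-1/3}$ for large $k$. ∎

Put $\kappa=\sum_{\emptyset\ne A\subseteq[J]}q_A^2$. By the renewal property, $q_A$ is the product of the numbers $q_{\{i\}}$ over the successive gaps $i$ of $\{0\}\cup A$. The local limit theorem shows that $q_{\{i\}}$ is of order $i^{-1/2}$, so $\sum_iq_{\{i\}}^2=\infty$. Choose $i_0$ with $\sum_{i\le i_0}q_{\{i\}}^2\ge2$. The sets with $\lfloor J/i_0\rfloor$ elements and all gaps at most $i_0$ give
$$\kappa\ge2^{\lfloor J/i_0\rfloor}.\tag{4.3}$$

The test rejects $Q^0$ when
$$\Theta:=\sum_{\emptyset\ne A\subseteq[J]}q_A\big(1-(C^0_A)^2\big)>\mu^2\kappa/16.$$
For $s\ge0$ we have $\mathbb Ee^{s(1-N_1^2)}\le e^{s^2}$. So the limiting rejection probability under $Q^0$ is at most $\exp(-\mu^4\kappa/1024)$.

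Under $P^0$, take a rule that satisfies Lemma 8. By (4.2), the limit of $\Theta$ has mean at least $\mu^2\kappa/8$. The vector (4.1) is a $1$-Lipschitz function of $(G,N)$, so the Gaussian Poincaré inequality gives
$$\operatorname{Var}\Theta\le4\sum_Aq_A^2\,\mathbb E(C^0_A)^2\le4\kappa.$$
By Chebyshev's inequality, the limiting rejection probability under $P^0$ is at least $1-O(1/\kappa)-O(K^{-1/3})$.

Together with (4.3), these two estimates give the bound on total variation. The inequality of Remark 2, applied to $P^0$, $Q^0$ and the rejection event, shows that $\liminf_mD(P^0\|Q^0)$ is at least a constant multiple of $\kappa$ for large $k$. Theorem 2 is proved. ∎

## References

[1] E. A. Asarin. Some properties of finite objects random in an algorithmic sense. *Soviet Math. Dokl.* 36 (1988), 109–112.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, Springer, 1989, 251–260.

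[3] P. Billingsley. Statistical methods in Markov chains. *Ann. Math. Statist.* 32 (1961), 12–40.

[4] G. E. P. Box and D. A. Pierce. Distribution of residual autocorrelations in autoregressive-integrated moving average time series models. *J. Amer. Statist. Assoc.* 65 (1970), 1509–1526.

[5] M. Cule and R. Samworth. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4 (2010), 254–270.

[6] B. Durand and N. Vereshchagin. Kolmogorov–Loveland stochasticity for finite strings. *Inform. Process. Lett.* 91 (2004), 263–269.

[7] S. Janson. Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* 4 (1995), 369–405.

[8] S. Janson, M. Nica and S. Segert. The generalized Alice HH vs Bob HT problem. arXiv:2503.19035.

[9] G. Livshyts, G. Paouris and P. Pivovarov. On sharp bounds for marginal densities of product measures. arXiv:1507.07949.

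[10] J. Ratsaby. How random are a learner's mistakes? arXiv:0903.3667.

[11] J. Ratsaby. Random scattering of bits by prediction. arXiv:0909.3648.

[12] R. W. Robinson and N. C. Wormald. Almost all regular graphs are Hamiltonian. *Random Structures Algorithms* 5 (1994), 363–374.
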